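# CONVEX QUADRATIC CUTS FROM ONE-VARIABLE DISJUNCTIONS CAN GIVE EXPONENTIALLY SHORTER PROOFS THAN SPLIT AND LOVÁSZ–SCHRIJVER CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare linear and convex quadratic cuts for mixed 0-1 second order cone programs with $n$ binary variables by the number of cuts and nodes needed to prove infeasibility. The quadratic cuts obtained from the semidefinite Lovász–Schrijver lifting save at most a factor $2n+1$ over the linear cuts from that lifting. Convex quadratic cuts that are certified by Lagrange multipliers on the two sides of one disjunction $x_j\in\{0,1\}$ are much stronger. Every split cut whose disjunction has $\sigma$-bit coefficients follows from $O(n^2\sigma)$ of them, and every linear Lovász–Schrijver cut from $2n$. Moreover, $n^2$ of them refute explicit linear 0-1 systems for which every branch-and-cut proof in the original variables, using split branching, split cuts and linear or quadratic Lovász–Schrijver cuts, has size $2^{\Omega(n^{1/20})}$. The results concern the existence of short proofs, not the search for them.

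**Key words.** Mixed Integer Nonlinear Programming, Lift-and-Project, Convex Quadratic Cuts, Split Cuts, Proof Complexity

**AMS(MOS) subject classifications.** 90C11, 90C22, 03F20

## 1. Introduction.

We consider mixed 0-1 second order cone programs

$$\min\ \{c^Tx+e^Ty:\ (x,y)\in C,\ x\in\{0,1\}^n\},\tag{1.1}$$

where the compact set $C\subseteq[0,1]^n\times\mathbb R^d$ is given by linear and second order cone constraints. A bound on the optimal value is certified by proving that (1.1) becomes infeasible under an objective cutoff. The size of the smallest infeasibility proof therefore measures what a class of cuts can achieve.

Lift-and-project cuts go back to Lovász and Schrijver [2] and to Balas, Ceria and Cornuéjols [3]. Stubbs and Mehrotra [4] and Çezik and Iyengar [5] used the same liftings to generate convex quadratic cuts. Drewes and Ulbrich [1] developed such cuts for (1.1) and tested them. Their diagonal quadratic cuts gave exactly the node counts of the linear cuts, and their semidefinite ones were not consistently better. A convex cut removes no more than its tangent planes do, so it is unclear whether nonlinear cuts can shorten a proof substantially.

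The limits of linear cuts are better understood. Exponential lower bounds are due to Pudlák [6] for Chvátal–Gomory cuts and to Dash [7, 8] for lift-and-project and split cuts. Gläser and Pfetsch [9] treat branching on general split disjunctions. Sheshadri [10] recently obtained exponential lower bounds for semidefinite Lovász–Schrijver proofs with reusable linear inequalities. On the positive side, Grigoriev, Hirsch and Pasechnik [11] gave short proofs of the clique-colouring principle with nonconvex polynomial inequalities of higher degree. With an additional division rule they also simulated Chvátal–Gomory proofs with polynomially bounded coefficients.

In this paper we show that the value of quadratic cuts depends on how they are certified. The quadratic cuts of [1] save at most a linear factor (Proposition 2.1). We then consider convex quadratic cuts with a Lagrangian certificate on each side of a disjunction $x_j\in\{0,1\}$. They need no new variables, and they polynomially simulate both Lovász–Schrijver cuts and split cuts with binary encoded coefficients (Theorem 3.1). In infeasibility proofs they also replace branching, at polynomial cost for variable branching and quasi-polynomial cost for general splits (Theorem 3.2). Finally, they can be exponentially more efficient than all these techniques combined, even when $C$ is a polytope (Theorem 4.1).

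## 2. Linear and Quadratic Cuts for Mixed 0-1 SOCPs.

**2.1. Relaxations and Certificates.** Let $\mathcal Q$ be the space of functions $x^TQx+L(x,y)$ with $L$ affine. A function $f\in\mathcal Q$ stands for the inequality $f\ge0$, so concave functions give convex quadratic constraints. A *square* is the square of an affine function of $x$. We write $f\equiv g$ if $f-g$ is a linear combination of the functions $x_i(1-x_i)$, and we put

$$\Delta(x):=\sum_{i=1}^n x_i(1-x_i).$$

For a finite list $\mathcal H\subseteq\mathcal Q$, let $K(\mathcal H)$ be the set of points of $C$ at which all members of $\mathcal H$ are nonnegative. Let $\mathcal V(\mathcal H)$ be the convex cone generated by $\mathcal H$, the affine functions that are nonnegative on $C$, the functions $x_i(1-x_i)$, and the squares.

Members of $\mathcal V(\mathcal H)$ are nonnegative on $K(\mathcal H)$, and membership is the usual Lagrangian certificate of this fact. If $\mathcal H$ consists of concave functions, then by Lagrangian duality $\mathcal V(\mathcal H)$ contains every affine function that is positive on $K(\mathcal H)$. In the polyhedral case it contains every valid linear inequality.

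**2.2. Three Classes of Cuts.** A *split* is a function $z=\pi^Tx-\pi_0$ with integer data. It has $\sigma$ bits, $\sigma\ge1$, if $\|\pi\|_\infty<2^\sigma$. Let $\mathcal H$ be a list of concave functions.

1. A *split cut* for $\mathcal H$ is an affine $f$ such that $f+\lambda z$ and $f+\lambda'(1-z)$ lie in $\mathcal V(\mathcal H)$ for some split $z$ and some $\lambda,\lambda'\ge0$.

2. A *Lovász–Schrijver cut* (LS cut) is a concave $f\in\mathcal Q$ with
$$f\equiv L_0+\sum_{j=1}^n\big(x_jL_j+(1-x_j)L_j'\big)+\psi,\tag{2.1}$$
where the *multipliers* $L_0,L_j,L_j'$ are affine members of $\mathcal V(\mathcal H)$ and $\psi$ is a sum of squares.

3. A *disjunctive quadratic cut* (DQ cut) is a concave $f\in\mathcal Q$ for which there are an index $j$ and $f_0,f_1\in\mathcal V(\mathcal H)$ with
$$f=f_0\ \text{ on }\{x_j=0\},\qquad f=f_1\ \text{ on }\{x_j=1\}.\tag{2.2}$$

All three are valid at the points of $K(\mathcal H)$ with binary $x$. Identity (2.1) results from the dual conditions of [1, Theorem 2.3] when the lifted variables are replaced by the products they represent. Hence the linear, semidefinite and diagonal cuts produced by problems (2.17), (2.18) and (2.21) of [1] are LS cuts.

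Condition (2.2) is the S-procedure, as used for enclosing a union of ellipsoids [12]. For fixed $j$ it is semidefinite representable whenever the valid linear inequalities of $C$ are described by conic duality. Related disjunctive cuts in the space of product variables are studied in [13].

**Remark:** The certificate in (2.2) is essential. If (1.1) is infeasible, then the convex inequality $\Delta-\eta\ge0$ is valid on $C$ for some $\eta>0$, and $n$ DQ cuts turn it into $-\eta\ge0$ (see Lemma 3.1). Admitting every valid convex quadratic would thus hide the whole problem in one validity check.

**2.3. Branch-and-Cut Proofs.** A *branch-and-cut proof* is a rooted binary tree. The root starts with the empty list. Each node successively appends split cuts and LS cuts to its list $\mathcal H$. An inner node then chooses a split $z$ and passes $\mathcal H\cup\{-z\}$ and $\mathcal H\cup\{z-1\}$ to its children. At a leaf we require $-1\in\mathcal V(\mathcal H)$.

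The *size* is the number of nodes plus the number of cuts. Coefficients of cuts may be arbitrary reals. A *DQ refutation* is a sequence of DQ cuts, without branching, that starts from the empty list and ends with $-1$.

PROPOSITION 2.1. *A branch-and-cut proof of size $S$ can be converted into one of size at most $(2n+1)S$ in which all cuts are linear.*

*Proof.* We keep the tree and replace each list $\mathcal H$ by a list $\mathcal H^*$ of affine functions. We maintain that $\mathcal H^*$ contains the branching inequalities and split cuts of $\mathcal H$, as well as the multipliers of its LS cuts.

Let $L\in\mathcal V(\mathcal H)$ be affine. In its conic representation, substitute (2.1) for each LS cut and collect terms. This shows that $L$ is a linear LS cut for $\mathcal H^*$.

In place of a new LS cut we may therefore append its $2n+1$ multipliers. For a new split cut $f$ we append $f+\lambda z$, $f+\lambda'(1-z)$ and then $f$. At a leaf we append $-1$. □

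## 3. Simulation by Disjunctive Quadratic Cuts.

**3.1. Convexification.** It is convenient to ignore convexity at first. For any list $\mathcal H\subseteq\mathcal Q$ let

$$\langle\mathcal H\rangle:=\{f\in\mathcal Q:\ f\equiv g\text{ for some }g\in\mathcal V(\mathcal H)\}.$$

A *step* appends a function $f\in\mathcal Q$, concave or not, that satisfies (2.2) with $f_0,f_1\in\langle\mathcal H\rangle$. We write $\mathcal H\vdash_Nf$ if at most $N$ steps lead from $\mathcal H$ to a list $\mathcal H'$ with $f\in\langle\mathcal H'\rangle$. Convexity is restored by the diagonal shift of Hammer and Rubin [14].

LEMMA 3.1. *Let $\mathcal H$ consist of concave functions, and let $f$ be affine with $\mathcal H\vdash_Nf$. Then $f$ is obtained from $\mathcal H$ by at most $N+n$ DQ cuts.*

*Proof.* Let the steps append $g_1,\dots,g_N$. Suppose that the cuts $g_i+\kappa_i\Delta$, $i<r$, have been made. Every member of $\langle\mathcal H\cup\{g_1,\dots,g_{r-1}\}\rangle$ enters the current cone $\mathcal V$ after addition of $\kappa\Delta$, for all large $\kappa$. Also $g_r+\kappa\Delta$ is concave for large $\kappa$. Thus $g_r+\kappa_r\Delta$ is a DQ cut for some $\kappa_r\ge0$.

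In the end $f+\kappa\Delta$ lies in the cone $\mathcal V$ for some $\kappa\ge0$. For $j=1,\dots,n$ append $f+\kappa\sum_{i>j}x_i(1-x_i)$. This function is concave and agrees with its predecessor when $x_j\in\{0,1\}$. The last one is $f$. □

A hypothesis can be traded for a quadratic penalty.

LEMMA 3.2. *Let $E$ be an affine function of $x$. If $\mathcal H\cup\{h\}\vdash_Nf$ and $h+E^2\in\langle\mathcal H\rangle$, then $\mathcal H\vdash_Nf+ME^2$ for all sufficiently large $M$.*

*Proof.* Replace $h$ by $h+E^2$, and successively add a multiple of $E^2$ to each appended function. Since $E^2\in\langle\emptyset\rangle$, these multiples can always be increased. The two sides of each step can therefore be given the same multiple. □

**3.2. Split Cuts with Large Coefficients.** Fix a split $z=\pi^Tx-\pi_0$ with $\sigma$ bits. By binary expansion,

$$\pi^Tx=\sum_{r=1}^{R}\varepsilon_rh_rx_{j_r},\qquad R=n\sigma,\quad \varepsilon_r\in\{0,\pm1\},$$

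where $h_r=2^{\sigma-1}$ for the first $n$ terms, $h_r=2^{\sigma-2}$ for the next $n$ terms, and so on down to $1$. Let $F_r$ be the sum of the first $r$ terms, and put $h_0:=h_1$. Then

$$\sum_{i>r}h_i\le 2nh_r\qquad(0\le r\le R).\tag{3.1}$$

The next inequality is derived in [11] for small coefficients, by induction over the variables. The identities (3.2) allow us to handle large coefficients.

LEMMA 3.3. *$\emptyset\vdash_N z(z-1)$ with $N=O(n^2\sigma)$.*

*Proof.* For $v\in h_r\mathbb Z$ let $q(r,v):=(F_r-v)(F_r-v-h_r)$. We need $q(R,\pi_0)$, and each $q(0,v)$ is a nonnegative constant.

Let $r\ge1$ and $h=h_r$. On $x_{j_r}=0$ and on $x_{j_r}=1$, the function $q(r,v)$ agrees with $(F_{r-1}-u)(F_{r-1}-u-h)$, where $u=v$ and $u=v-\varepsilon_rh$, respectively. If $h_{r-1}=h$, this product is $q(r-1,u)$.

If $h_{r-1}=2h$, round $u$ down to a multiple $u'$ of $2h$ and put $E=F_{r-1}-u'$. The product is then one of

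$$\begin{aligned}E(E-h)&=\tfrac12q(r-1,u')+\tfrac12E^2,\\ (E-h)(E-2h)&=\tfrac12q(r-1,u')+\tfrac12(E-2h)^2.\end{aligned}\tag{3.2}$$

So $q(r,v)$ follows in one step from two functions $q(r-1,v')$ with $|v'-v|\le2h_r$. By (3.1), the values needed at index $r$ lie within $4nh_r$ of $\pi_0$. There are at most $8n+1$ of them. □

We now replace the disjunction "$z\le0$ or $z\ge1$" by a short disjunction of equations $E=0$.

LEMMA 3.4. *There is a set $\mathcal E$ of $O(n^2\sigma)$ affine functions of $x$ with the following properties.*

1. *For each $E\in\mathcal E$, one of $-z+E^2$ and $z-1+E^2$ lies in $\langle\{z(z-1)\}\rangle$.*
2. *For all $f\in\mathcal Q$ and $M\ge0$, we have $\{f+ME^2:E\in\mathcal E\}\vdash_Nf$ with $N=O(n^2\sigma)$.*

*Proof.* A *state* is a pair $(r,v)$ with $0\le r\le R$ and $v\in h_r\mathbb Z$. It is *terminal* if $r=R$ or $|v-\pi_0|\ge2nh_r+2$. Any other state has the successors $(r+1,v)$ and $(r+1,v+\varepsilon_{r+1}h_{r+1})$. There are $O(n)$ nonterminal states for each $r$. Let $\mathcal E$ consist of the functions $F_r-v$ of the terminal states reachable from $(0,0)$.

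1.: For $E=F_r-v\in\mathcal E$ write $z=E+D$, so that $D=v-\pi_0+\pi^Tx-F_r$. By (3.1), either $D\ge2$ on $[0,1]^n$, or $D\le-1$ on $[0,1]^n$, or $D$ is the constant $0$ or $1$. In the first two cases we use

$$z-1+E^2=(D-2)+(1+E+E^2),\qquad -z+E^2=(-D-1)+(1-E+E^2),$$

where $1\pm E+E^2$ is a sum of squares. If $D=0$, then $-z+E^2=z(z-1)$. If $D=1$, then $z-1+E^2=z(z-1)$.

2.: Assign the function $f+M(F_r-v)^2$ to the state $(r,v)$. At a nonterminal state it agrees with the functions of the two successors on $x_{j_{r+1}}=0$ and $x_{j_{r+1}}=1$, respectively. Working backwards with one step for each reachable nonterminal state, we arrive at the function of $(0,0)$, which is $f$. □

THEOREM 3.1. *Let $\mathcal H\subseteq\mathcal Q$ be a list of concave functions. Every split cut for $\mathcal H$ whose split has $\sigma$ bits is obtained from $\mathcal H$ by $O(n^2\sigma)$ DQ cuts. Every linear LS cut for $\mathcal H$ is obtained by at most $2n$ DQ cuts.*

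*Proof.* Let $f$ be a split cut and $M=\max(\lambda,\lambda')$. Derive $z(z-1)$ by Lemma 3.3. By Lemma 3.4, part 1, for each $E\in\mathcal E$ one of

$$f+\lambda E^2=(f+\lambda z)+\lambda(-z+E^2),$$
$$f+\lambda'E^2=(f+\lambda'(1-z))+\lambda'(z-1+E^2)$$

lies in the current cone. Hence so does $f+ME^2$, and part 2 yields $f$ in $O(n^2\sigma)$ steps.

Let $f$ be an LS cut, linear or not. A monomial $x_jy_k$ can arise in (2.1) only from the term $x_jL_j+(1-x_j)L_j'$. Since $f$ has no such monomial, this term belongs to $\mathcal Q$. It is obtained in one step, so $\mathcal H\vdash_nf$.

Lemma 3.1 gives both claims. □

**Remark:** A step is an identity $f=x_jf_1+(1-x_j)f_0+x_j(1-x_j)L$ of degree at most three. The coefficients in the steps for a split cut have encoding length polynomial in that of $f,z,\lambda,\lambda'$. For linear 0-1 systems, the degree three Lovász–Schrijver calculus with squares of [11] therefore polynomially simulates Chvátal–Gomory proofs, without a division rule and without a bound on the coefficients.

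**3.3. Elimination of Branching.** For general splits we repeat only the smaller subtree, an idea used in [15] for linear cuts and small coefficients.

THEOREM 3.2. *Suppose (1.1) has a branch-and-cut proof of infeasibility of size $S$ with $\ell$ leaves, in which all splits have $\sigma$ bits. Then it has a DQ refutation with at most $S\,T^{1+\log_2\ell}+n$ cuts, where $T=O(n^2\sigma)$. If all branchings are on single variables, $ST+n$ cuts suffice.*

*Proof.* Choose $T\ge n$ to bound both $|\mathcal E|$ and the total number of steps in Lemmas 3.3 and 3.4. By the proof of Theorem 3.1, each cut costs at most $T$ steps. By induction over the tree we bound the number of steps that derive $-1$ from the list passed to a node.

Consider a branching on $z$ whose subtrees for $-z$ and $z-1$ need $N_0$ and $N_1$ steps.

If $z=x_j$, then $-x_j+x_j^2\equiv0$ and $x_j-1+(1-x_j)^2\equiv0$. Lemma 3.2 gives $-1+Mx_j^2$ and $-1+M(1-x_j)^2$, and one more step gives $-1$. This takes $N_0+N_1+1$ steps, so the whole tree takes at most $ST$.

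For a general split we may assume, replacing $z$ by $1-z$ if necessary, that the subtree for $-z$ has at most half of the leaves below the branching. Derive $z(z-1)$. For each $E\in\mathcal E$ with $-z+E^2$ in the cone, Lemma 3.2 gives $-1+ME^2$ in $N_0$ steps. If $\lambda\ge0$ is such that $z-1+\lambda\ge0$ on $C$, the cone then contains

$$z-1+\lambda ME^2=(z-1+\lambda)+\lambda(-1+ME^2).$$

For the other $E\in\mathcal E$ it contains $z-1+E^2$ already. Lemma 3.4 now yields $z-1$, and we continue with the second subtree. This takes at most $T+TN_0+N_1$ steps. The factor $T$ is paid only when the number of leaves is at least halved, so induction gives the bound $S\,T^{1+\log_2\ell}$.

Lemma 3.1 completes the proof. □

## 4. An Exponential Separation.

We use a form of the clique-colouring principle. There are $m+1$ disjoint clusters of $m^3$ vertices each, and $m$ colours. The binary variable $s_v$ selects vertex $v$, and $t_{vc}$ gives it colour $c$. Let $C_m\subseteq[0,1]^n$, $n=(m+1)^2m^3$, be defined by

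$$\begin{aligned}\textstyle\sum_{v\in U}s_v&=1&&\text{for each cluster }U,\\ \textstyle\sum_ct_{vc}&=1&&\text{for each vertex }v,\\ s_u+s_v+t_{uc}+t_{vc}&\le3&&\text{for all }c\text{ and all }u,v\text{ in different clusters.}\end{aligned}\tag{4.1}$$

A binary solution would give distinct colours to $m+1$ selected vertices, so there is none.

THEOREM 4.1. *System (4.1) has a DQ refutation with at most $n^2$ cuts. For all sufficiently large $m$, every branch-and-cut proof for (4.1), as defined in Section 2.3, has size at least $2^{m^{1/4}/5}=2^{\Omega(n^{1/20})}$.*

The upper bound adapts the counting argument of [11] to degree two. An exponential lower bound for linear LS cuts is not new in itself [10]. We need one for this particular system and with general branching, and we prove it directly. The use of spread sets and the removal of exceptional rows and columns follow the lifting arguments of [16, 17].

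**4.1. The Short Refutation.** Let $p=(m+1)m^3$ be the number of vertices. Fix a colour $c$ and put $Z_W:=\sum_{v\in W}s_vt_{vc}$. We derive $1-Z_W$ for growing vertex sets $W$, starting from $W=\emptyset$.

Let $u\notin W$ and $e:=2-s_u-t_{uc}$. For $v\in W$, the function $e+1-s_v-t_{vc}$ is nonnegative on $C_m$, also when $u$ and $v$ share a cluster. One step on $s_v$ therefore gives $e-s_vt_{vc}$. Summing, we obtain $|W|e-Z_W$.

The function

$$f':=1-Z_W-s_ut_{uc}+|W|(1-s_u)$$

agrees with $(1-Z_W)+|W|(1-s_u)$ on $t_{uc}=0$, and with $(|W|e-Z_W)+(1-s_u)$ on $t_{uc}=1$. In turn, $1-Z_{W\cup\{u\}}$ agrees with $1-Z_W$ on $s_u=0$ and with $f'$ on $s_u=1$. Thus $mp(p+1)$ steps give $1-\sum_vs_vt_{vc}$ for all colours.

For each $v$, one step on $s_v$ gives $\sum_cs_vt_{vc}-s_v$. Adding these $m+p$ functions and $\sum_vs_v-(m+1)$ gives $-1$. By Lemma 3.1 we need at most $mp(p+1)+p+n\le n^2$ DQ cuts.

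**4.2. Admissible Distributions and Blocks.** From now on $m$ is large, and

$$w:=\lfloor\sqrt m/8\rfloor,\qquad\rho:=1+\tfrac1{2m}.$$

A *selection* $a$ is a set containing one vertex of each cluster. A *colouring* $b$ is any map from vertices to colours. We identify a pair $(a,b)$ with its binary point, which satisfies the equations in (4.1). Every affine function has the form $f(a)+g(b)$ on these points. A *rectangle* $A\times B$ is the product of a set of selections and a set of colourings.

A probability distribution $\tau$ on pairs is *admissible* if there is a set $\gamma$ of at most $w+1$ vertices such that:

- **D1** For all $(a,b)$ in the support, $\gamma\subseteq a$ and $b$ is injective on $\gamma$.
- **D2** $\tau(u\in a)\le300/m^2$ for every $u\notin\gamma$.
- **D3** $\tau(b(u)=b(u'))\le64/m$ whenever $u\neq u'$ and each of them is selected with positive probability.

A convex set *covers* a rectangle if it contains the mean of every admissible distribution supported on that rectangle. Covering passes to subrectangles and to intersections of covering sets.

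LEMMA 4.1. *$C_m$ covers every rectangle.*

*Proof.* Consider the inequality for $u,v,c$. It holds pointwise if $u,v\in\gamma$ or if one of them is never selected. Otherwise D2 and D3 bound the mean of its left side by $2+300/m^2+64/m\le3$. □

With uniform probabilities, we define the *weights*

$$\omega(A):=\max_\alpha\ (m^3/2)^{|\alpha|}\Pr[a\in A,\ \alpha\subseteq a],$$
$$\omega(B):=\max_{P,\,\beta}\ (m/\rho)^{|P|}\Pr[b\in B,\ b|_P=\beta].$$

Here $\alpha$ and $P$ range over vertex sets, and $\beta$ over colourings of $P$. Both weights are monotone and subadditive.

A nonempty set $A$ is *spread with core* $\alpha$ if all its members contain $\alpha$ and the maximum is attained at $\alpha$. A nonempty set $B$ is *spread with core* $P$ if all its members have the same restriction $\beta$ to $P$ and the maximum is attained at $(P,\beta)$. The following facts are immediate from the definitions.

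- **W1** Every nonempty set has a spread subset of the same weight, obtained by restricting to a maximizer.
- **W2** If $X$ is spread, then $|X\cap Y|/|X|\le\omega(Y)/\omega(X)$ for every set $Y$ of the same kind.
- **W3** If $A$ is spread with core $\alpha$, then $\omega(A)\le2^{-|\alpha|}$. A vertex set $J$ disjoint from $\alpha$ lies in at most a fraction $(2/m^3)^{|J|}$ of the members of $A$.
- **W4** If $B$ is spread with core $P$, then $B$ makes up the fraction $\rho^{|P|}\omega(B)$ of all colourings extending $\beta$. Prescribed colours on a set $J$ disjoint from $P$ occur in at most a fraction $(\rho/m)^{|J|}$ of $B$.

By W4, the core $P$ contains every vertex on which $B$ is constant. Moreover, two distinct vertices that are not both in $P$ have equal colours in at most a fraction $\rho^2/m\le2/m$ of $B$. If $\omega(B)\ge\exp(-m^{5/6})$, then W4 also gives

$$|P|\le m^{5/6}/\ln\rho=o(m^2).\tag{4.2}$$

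A *block* is a rectangle $A\times B$ of spread sets with cores $\alpha\subseteq P$, such that the members of $B$ are injective on $\alpha$ and

$$\omega(A)\ge2^{-w},\qquad\omega(B)\ge\exp(-m^{5/6}).$$

In a block $|\alpha|\le w$. By W3 and (4.2), only a fraction $o(1)$ of $A$ meets $P\setminus\alpha$.

LEMMA 4.2. *Let $A\times B$ be a block, and let $A'\subseteq A$ and $B'\subseteq B$ each contain at least half of the elements. Then $A'\times B'$ supports an admissible distribution.*

*Proof.* Delete from $A'$ the selections meeting $P\setminus\alpha$. At least a quarter of $A$ remains. Take the uniform distribution on the resulting rectangle and $\gamma=\alpha$. The probabilities in D2 and D3 are at most $8/m^3$ and $4/m$. □

**4.3. The Effect of a Single Inequality.** We use Janson's inequality [18] in the following form. Let a random set contain the elements of a finite ground set independently. Let $I_a$ indicate that it contains a given nonempty set $S_a$, and let $X=\sum_aI_a$. Then

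$$\Pr[X\le\tfrac12\mathbb EX]\le\exp\Big(-\frac{(\mathbb EX)^2}{8\Lambda}\Big),\qquad\Lambda:=\sum_{S_a\cap S_{a'}\ne\emptyset}\mathbb E[I_aI_{a'}],\tag{4.3}$$

where the sum runs over ordered pairs, including $a=a'$.

LEMMA 4.3. *Let $\mathcal H$ be a list of affine functions such that $K(\mathcal H)$ covers a block $A\times B$. Then no split cut and no linear LS cut for $\mathcal H$ is negative on all of $A\times B$.*

*Proof.* First let $L$ be a split cut with split $z=z_1(a)+z_2(b)$. Choose attained medians of $z_1$ on $A$ and of $z_2$ on $B$. If their sum is at most $0$, then $z\le0$ on the product of the lower halves. Otherwise $z\ge1$ on the product of the upper halves. By Lemma 4.2, that product supports an admissible distribution. Its mean lies in $K(\mathcal H)$ and on one side of the split, so $L$ is nonnegative there.

Now let $L$ be a linear LS cut. We construct a distribution $\tau$ on $A\times B$ whose mean stays in $K(\mathcal H)$ after conditioning on the value of any one variable.

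*Construction.* Delete from $A$ the selections meeting $P\setminus\alpha$. Then, as long as some vertex lies in a positive number, smaller than $|A|/(4p)$, of the remaining selections, delete these selections. At least half of $A$ remains. Let $\mu$ be uniform on the remainder. For each vertex $v\notin\alpha$ that still occurs, let $\mu_v:=\mu(\cdot\mid v\in a)$. By W3,

$$\mu(J\subseteq a)\le2(2/m^3)^{|J|},\qquad\mu_v(J\subseteq a)\le16(m+1)(2/m^3)^{|J|},\tag{4.4}$$

for $J$ disjoint from $\alpha$ and from $\alpha\cup\{v\}$, respectively.

Let $\nu$ be uniform on $B$ and $\mathbb P:=\mu\times\nu$. Call a colour *fresh* if the members of $B$ do not use it on $\alpha$. Put $\theta:=1-|\alpha|/m\ge\frac12$ and $k:=m+1-|\alpha|$. Let $G$ be the event that all $k$ vertices of $a\setminus\alpha$ have fresh colours. We take $\tau:=\mathbb P(\cdot\mid G)$; the bounds (4.5) below show that $G$ has positive probability.

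*Lower bounds.* Colour the vertices outside $P$ uniformly and independently. Apply (4.3) to the set of freshly coloured vertices. Use either the sets $a\setminus\alpha$ with $a$ in the support of $\mu$, or the sets $a\setminus(\alpha\cup\{v\})$ with $a$ in the support of $\mu_v$. Two sets with intersection $J$ satisfy $\mathbb E[I_aI_{a'}]=\theta^{-|J|}\,\mathbb EI_a\,\mathbb EI_{a'}$. So in each case (4.4) gives

$$\frac{\Lambda}{(\mathbb EX)^2}\le16(m+1)\sum_{i\ge1}\binom{m+1}{i}\Big(\frac4{m^3}\Big)^i=O(1/m).$$

The event $X\le\frac12\mathbb EX$ thus has probability $e^{-\Omega(m)}$. By W4, its probability under $\nu$ is at most $e^{-\Omega(m)}/\omega(B)\le1/(4m)$.

For $v\notin P$, W4 also shows that $b(v)$ is fresh with $\nu$-probability $1-o(1)$, and that every colour $c$ satisfies

$$\nu(b(v)=c)\ge1-(m-1)\rho/m\ge1/(2m).$$

It follows that

$$\mathbb P(G\mid v\in a)\ge\frac{\theta^k}{4},\qquad\mathbb P(G,\ b(v)=c)\ge\frac{\theta^k}{8m}.\tag{4.5}$$

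The first bound holds for every occurring $v\notin\alpha$, and the second for every $v\notin P$ and every $c$.

*Upper bounds.* Fix $a$ in the support of $\mu$. Consider an event determined by the colours of at most $m+4$ vertices outside $P$. By W4, its $\nu$-probability is at most $\rho^{m+4}\le2$ times its uniform probability. Under the uniform distribution conditioned on $G$, the colours outside $P$ are independent, and each value has probability at most $2/m$. Therefore

$$\mathbb P(G\cap Y\mid a)\le2\theta^k(2/m)^r\tag{4.6}$$

in the following cases, where $u,v\notin P$ and $u'\ne u$:

- $r=0$, and $Y$ is the whole space;
- $r=1$, and $Y$ is $\{b(v)=c\}$ or $\{b(u)=b(u')\}$;
- $r=2$, and $Y$ is the intersection of these two events, with $u\ne v$.

*Conditioning.* Condition $\tau$ on $v\in a$, for an occurring $v\notin\alpha$. Then D1 holds with $\gamma=\alpha\cup\{v\}$, because $b(v)$ is fresh. By (4.4)–(4.6), the probabilities in D2 are at most $8\mu_v(u\in a)\le256(m+1)/m^3$. Those in D3 are at most $16/m$, since every selected vertex lies in $\alpha$ or outside $P$. This distribution is admissible.

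Next condition $\tau$ on $b(v)=c$, where $v\notin P$, and take $\gamma=\alpha$. The probabilities in D2 are at most $32\mu(u\in a)\le128/m^3$. In D3, the case $r=2$ gives $64/m$ unless both vertices lie in $\alpha\cup\{v\}$. In that case the probability is zero, since $v$ can be selected only if $c$ is fresh. This distribution is admissible too.

Up to null sets, each event that fixes one variable $s_v$ or $t_{vc}$ is a disjoint union of events of these two kinds, and so is the whole space. By convexity, the corresponding conditional means lie in $K(\mathcal H)$. The multipliers in (2.1) are affine and nonnegative on $K(\mathcal H)$, so every term of (2.1) has nonnegative expectation under $\tau$. Hence $\mathbb E_\tau L\ge0$. □

The next lemma shows that an inequality which cuts off no block costs only little weight.

LEMMA 4.4. *Let $A\times B$ be a rectangle, $L$ affine, $\delta\ge2^{-w}$ and $\epsilon\ge\exp(-m^{5/6})$. Suppose that $A\times B$ contains no block with weights at least $\delta$ and $\epsilon$ on which $L$ is everywhere negative. Then $\{L\ge0\}$ covers a subrectangle $A'\times B'$ with*

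$$\omega(A\setminus A')\le\delta,\qquad\omega(B\setminus B')\le2n^{w+1}\epsilon.$$

*Proof.* Write $L=f(a)+g(b)$. Let $A'$ consist of those $a\in A$ for which there is a spread set $A_a\subseteq A$ of weight at least $\delta$, with core $\alpha(a)\subseteq a$, on which $f\le f(a)$. Note that $|\alpha(a)|\le w$. If $A\setminus A'$ had weight at least $\delta$, it would contain a spread set of that weight, and a maximizer of $f$ on this set would belong to $A'$. Thus $\omega(A\setminus A')<\delta$.

For a set $Y$ of colourings, $b\in Y$ and a vertex set $\gamma$, put

$$Y(b,\gamma):=\{b'\in Y:\ b'|_\gamma=b|_\gamma,\ g(b')\le g(b)\}.$$

Let $Y^-$ consist of those $b\in Y$ with $\omega(Y(b,\gamma))\ge\epsilon$ whenever $|\gamma|\le w+1$. Fix $\gamma$ and its colours. The colourings that fail this test all lie in $Y(b,\gamma)$, where $b$ is a failing colouring with largest $g$. They therefore have weight below $\epsilon$. There are at most $n^{w+1}$ coloured sets $\gamma$, so $\omega(Y\setminus Y^-)\le n^{w+1}\epsilon$. We take $B':=(B^-)^-$.

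We first observe that

$$a\in A',\quad b\in B^-,\quad b\text{ injective on }\alpha(a)\quad\Longrightarrow\quad L(a,b)\ge0.\tag{4.7}$$

Otherwise $A_a$ and a spread subset of $B(b,\alpha(a))$, chosen by W1, would form a block excluded by the hypothesis.

Let $\tau$ be an admissible distribution on $A'\times B'$, with set $\gamma$ and marginals $\tau_1,\tau_2$. For each $a$ in the support of $\tau_1$, (4.7) and D3 give

$$\tau_2\{b:L(a,b)<0\}\le\binom w2\frac{64}m<\frac12.\tag{4.8}$$

We claim that, for each $b$ in the support of $\tau_2$, also

$$\tau_1\{a:L(a,b)<0\}<\frac12.\tag{4.9}$$

The set $B^-(b,\gamma)$ has a spread subset $\tilde B$ of weight at least $\epsilon$, whose core $P$ contains $\gamma$. By D2 and (4.2), a selection meets $P\setminus\gamma$ with $\tau_1$-probability $o(1)$. If (4.9) failed, there would thus be an $a\in A'$ with $a\cap P=\gamma$ and $L(a,b)<0$. The members of $\tilde B$ are injective on $\gamma$. Every other pair of vertices in $\alpha(a)$ has equal colours in at most a fraction $2/m$ of $\tilde B$. Hence some $b'\in\tilde B$ is injective on $\alpha(a)$. But $L(a,b')\le L(a,b)<0$, contrary to (4.7).

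Finally, let $\phi$ and $\chi$ be the nondecreasing quantile functions of $f$ under $\tau_1$ and of $g$ under $\tau_2$. For $0<\xi\le\frac12$, inequality (4.8) at a minimizer of $f$ on the support gives $\phi(\xi)+\chi(1-\xi)\ge0$. For $\frac12\le\xi<1$, the same follows from (4.9) at a minimizer of $g$. Integrating over $\xi$ gives $\mathbb E_\tau L\ge0$. □

**4.4. Proof of Theorem 4.1.** The upper bound was shown in Section 4.1. For the lower bound put $S:=2^{m^{1/4}/4}$. By Proposition 2.1, it suffices to exclude a proof of size at most $S$ with only linear cuts. Suppose there is one. For integers $0\le i\le\log_2S+1$ let

$$\delta_i:=(4S)^{-i},\qquad\epsilon_i:=(4Sn^{w+1})^{-i}.$$

Then $\log_2(1/\delta_i)\le(\log_2S+2)^2\le w$ and $\ln(1/\epsilon_i)=O(m^{3/4}\log m)$. So these values are permitted in Lemma 4.4.

*Claim.* If a subtree has at most $S/2^i$ leaves, then the relaxation passed to its root covers no block with weights at least $\delta_i$ and $\epsilon_i$.

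We use downward induction on $i$. For $i>\log_2S$ there is no such subtree. Let $i\le\log_2S$, and suppose that such a block $A_0\times B_0$ is covered. Descend from the root of the subtree to a leaf, always entering a child with at least half of the leaves. Let $L_1,\dots,L_N$, $N\le S$, be the cuts and branching inequalities along this path. Let $K_r$ be the relaxation after the first $r$ of them, so that $K_N=\emptyset$.

We construct nested rectangles $A_r\times B_r$ covered by $K_r$. Suppose that $L_r$ were negative throughout a block in $A_{r-1}\times B_{r-1}$ with weights at least $\delta_{i+1}$ and $\epsilon_{i+1}$. This block is covered by $K_{r-1}$.

- If $L_r$ is a cut, this contradicts Lemma 4.3.
- If $L_r$ is a branching inequality, then by integrality the opposite branching inequality holds at every point of the block. So the relaxation passed to the other child covers the block. That child has at most $S/2^{i+1}$ leaves, which contradicts the induction hypothesis.

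Lemma 4.4 therefore applies with $\delta_{i+1}$ and $\epsilon_{i+1}$, and it yields $A_r\times B_r$. By subadditivity,

$$\omega(A_0\setminus A_N)\le S\delta_{i+1}=\delta_i/4,\qquad\omega(B_0\setminus B_N)\le2Sn^{w+1}\epsilon_{i+1}=\epsilon_i/2.$$

By W2 and Lemma 4.2, the rectangle $A_N\times B_N$ supports an admissible distribution. Its mean lies in $K_N=\emptyset$. This contradiction proves the claim.

The rectangle of all pairs is a block with empty cores and both weights equal to $1$. By Lemma 4.1 it is covered by $C_m$. This contradicts the claim for $i=0$. □

## 5. Summary.

Convex quadratic cuts from the Lovász–Schrijver lifting shorten branch-and-cut proofs by at most a factor $2n+1$, because later cuts use them only through their linear consequences. DQ cuts reuse earlier quadratic inequalities as quadratics. With disjunctions on single variables only, they polynomially simulate split and LS cuts, and on system (4.1) they are exponentially more efficient than both classes together with general split branching.

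We have not given a rule for finding the short DQ refutations. A DQ cut is valid for the convex hull of its disjunction, so its advantage over a linear cut appears only in later rounds. Selection rules that detect this advantage, and superpolynomial lower bounds for DQ refutations, are left open.
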